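# Exact Local Optima of Two-Agent Transition Independent Decentralized MDPs: Two Constraints Are as Hard as Any Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning for transition independent decentralized MDPs is commonly made easier in two ways: by assuming that the agents share few reward constraints, and by settling for a joint policy that neither agent can improve alone. We determine how much these concessions achieve together, for two agents with acyclic local MDPs, rational data written in binary, and exact solutions. With one constraint, a local optimum can be found in polynomial time. With two, the problem is PLS-complete for deterministic policies and CLS-complete for randomized policies, and predicting the outcome of hill climbing is PSPACE-hard. The lower bounds hold in the skip-or-collect rover domain of Becker, Zilberstein, Lesser, and Goldman, with two half redundant shared sites and suitably chosen private sites. It follows that finding a KKT point of a bilinear program over two polytopes is CLS-hard already at rank two.

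## 1. Introduction

Transition independence is one of the main structural assumptions used in decentralized planning. Becker, Zilberstein, Lesser, and Goldman (2004) studied agents that control separate Markov decision processes (MDPs) and interact through a list of reward constraints. They proved optimal planning NP-complete, using a growing number of constraints. They also gave the coverage set algorithm and tested it on rover problems with two to four constraints. Petrik and Zilberstein (2009) recast the model as a bilinear program and obtained approximation bounds that exploit a small number of interactions.

A cheaper approach lets the agents take turns computing best responses. Becker et al. discuss this hill-climbing method, and Nair, Tambe, Yokoo, Pynadath, and Marsella (2003) apply it to a more general model. It ends at a Nash equilibrium, which serves as a local optimum. One might hope that with a handful of constraints, some algorithm finds at least one such point in polynomial time.

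Local optimization is known to be hard when there are many interactions. The relevant classes are PLS for discrete local search (Johnson, Papadimitriou, & Yannakakis, 1988) and CLS for continuous local search. Finding a pure equilibrium of a network coordination game is PLS-complete (Cai & Daskalakis, 2011). Fearnley, Goldberg, Hollender, and Savani (2025) proved that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic program over a box is CLS-complete. Anagnostides, Panageas, and Yan (2026) extended this to bilinear polynomials. These theorems do not bound the rank of the interaction, which is the quantity that the number of constraints controls.

Hardness results in low dimension have concerned other problems. Pardalos and Vavasis (1991) showed that *global* quadratic minimization is NP-hard with one negative eigenvalue. Kontogiannis, Panageas, and Pollatos (2026) proved PLS-hardness of local equilibria for two players with scalar actions, but their common cost is a general nonconvex function. In our setting, each agent can compute a global best response in polynomial time. We know of no earlier PLS or CLS lower bound for bilinear programs of constant rank.

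### 1.1 Problem Description

Two rovers each pass an ordered list of sites and decide whether to skip each site or collect data there. Collecting takes a random amount of time, and the day is limited. A few sites appear on both lists, and the second sample from such a site is worth half as much as the first. Each shared site contributes one constraint.

We prove the following classification for two agents with acyclic MDPs. The upper bounds hold for all such problems, and the lower bounds hold for rover problems. "Equivalent" refers to polynomial-time Turing reductions.

| Task (exact, binary data) | One constraint | Two or more constraints |
|---|---|---|
| Find an equilibrium in deterministic policies | polynomial | PLS-complete |
| Find an equilibrium, randomization allowed | polynomial | CLS-complete |
| Find where hill climbing ends from a given start | NP-equivalent | PSPACE-equivalent |

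The main contribution is the right-hand column. It rests on a simulation theorem: two event probabilities can address an exponentially large grid, and a rover's best response can evaluate an arbitrary Boolean circuit at that address.

Section 2 gives the definitions and the results we cite. Section 3 proves the simulation theorem, and Section 4 derives the table from it.

## 2. Formal Problem Description

We use the two-agent model of Becker et al. (2004), without random external features.

**Definition 1** *A* **problem with $k$ constraints** *consists of two explicitly given finite acyclic MDPs with initial states, and triples $(E^1_j,E^2_j,c_j)$ for $j=1,\dots,k$. The event $E^i_j$ is a set of transitions of agent $i$, at most one of which occurs in any run. The team receives $c_j$ if both $E^1_j$ and $E^2_j$ occur. All probabilities and rewards are rationals written in binary.*

A deterministic policy maps local states to actions, and a randomized policy maps them to distributions over actions. Let $V(\pi_i)$ be the expected local reward of $\pi_i$, and let $p(\pi_i)\in[0,1]^k$ be its vector of event probabilities. The global value is

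$$GV(\pi_1,\pi_2)=V(\pi_1)+V(\pi_2)+\sum_{j=1}^k c_j\,p_j(\pi_1)\,p_j(\pi_2).$$

If the other agent has event vector $q$, then the best responses of agent $i$ are the optimal policies of its *augmented MDP*, in which $E^i_j$ pays an extra $c_jq_j$.

No state is visited twice, so a randomized policy can draw all its actions in advance. It is therefore a mixture of deterministic policies. It is a best response exactly when every policy in the mixture is one.

**Definition 2** *A joint policy is an* **equilibrium** *if each of its policies is a best response to the other.*

Let SOLVE be a fixed backward-induction routine for the augmented MDP. Among the optimal policies, it returns a deterministic one with lexicographically largest event vector. **Hill climbing** starts from a deterministic $\pi_1$. Each round applies SOLVE for agent 2 and then for agent 1. It stops when a round leaves $p(\pi_1)$ unchanged, at which point the joint policy is an equilibrium. Every round other than the first and last increases $(GV,p(\pi_1))$ lexicographically, so the process terminates.

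### 2.1 Rover Exploration Problem

**Definition 3** *In a* **rover problem***, each agent has an integer time budget, written in unary, and an ordered list of sites. A site has a positive value and a random positive integer duration. The local state is the current site and the time left. The action* skip *advances to the next site at no cost. The action* collect *draws a duration. If that much time remains, the rover spends it, earns the value, and advances. Otherwise its day ends with no further reward.*

*A* **shared site** *occurs on both lists with the same value $r$. It gives one constraint, with reward $-r/2$ if both rovers collect there successfully. All other sites are* **private**.

This is the half redundant domain from Section 4.1 of Becker et al. (2004), with the lists, budgets, values and duration distributions taken as input.

### 2.2 Reference Problems

Our analysis uses three known facts.

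**Fact 1** (ITER; Morioka, 2001; see also Fearnley et al., 2023) *Let a Boolean circuit compute a map $C$ from $\{0,\dots,2^n-1\}$ to itself, with $C(0)>0$. Call $y$ active if $C(y)>y$. Finding an active $y$ such that $C(y)$ is inactive is PLS-hard.*

**Fact 2** (Fearnley et al., 2023) *CLS equals PPAD $\cap$ PLS, and the following hold with $\varepsilon$ and $L$ written in binary.*

*(i) Finding an $\varepsilon$-KKT point of a quadratic function on a nonempty bounded polytope is in CLS.*

*(ii) Let $F:[0,1]^2\to\mathbb R$ be given by an arithmetic circuit that can be evaluated in polynomial time, with the promise that $F$ and $\nabla F$ are $L$-Lipschitz. It is CLS-hard to find $z\in[0,1]^2$ such that, for $j=1,2$,*

$$z_j<1\Rightarrow\partial_jF(z)\le\varepsilon,\qquad z_j>0\Rightarrow\partial_jF(z)\ge-\varepsilon. \tag{1}$$

**Fact 3** *Given a circuit for a map $C$ from $\{0,\dots,N-1\}$ to itself, with $N$ a power of two, computing the iterate $C^N(0)$ is PSPACE-hard.*

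For Fact 3, let $C$ be the step function of a polynomial-space machine, with initial configuration $0$ and halting configurations fixed.

## 3. Simulating Grid Games with Rovers

All of our lower bounds pass through a game in which two players choose points on interleaved grids. Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 4** *A* **grid game** *has a dimension $k\in\{1,2\}$, a side $K=2^n\ge4$, and grids*

$$X_1=\{0,\dots,K-1\}^k,\qquad X_2=X_1+(\tfrac12,\dots,\tfrac12).$$

*It also has a* **drift** *$d\in\mathbb Z^k$ and a nonnegative integer* **score** *$\varphi$ on $X_1\cup X_2$, given by a Boolean circuit. The numbers $K$ and $d$ are written in binary. For a weight $\eta>0$, the* **response set** *of player $i$ at $x\in\mathbb R^k$ is*

$$B_i(x)=\operatorname*{argmax}_{a\in X_i}\Big(\eta\varphi(a)-\tfrac12|x+d-a|^2\Big).$$

When $\eta$ is small, a player moves close to $x+d$ and uses the score to decide among almost equally close points.

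**Theorem 1** *Given a grid game, one can compute in polynomial time a weight $\eta>0$ with $\eta\varphi\le1/8$, a rover problem with $k$ shared sites, and for each rover an invertible affine map that sends $p(\pi_i)$ to a point called the* **position** *of $\pi_i$. They have the following properties.*

*(a) Against any policy with position $x$, every deterministic best response of rover $i$ has position in $B_i(x)$. Every randomized best response has position in the convex hull of $B_i(x)$.*

*(b) Given $a\in X_i$, one can compute in polynomial time a deterministic policy $\pi_a$ with position $a$. It is a best response against position $x$ whenever $a\in B_i(x)$.*

*(c) For $a\in X_1$ and $b\in X_2$, the value $GV(\pi_a,\pi_b)$ is a strictly increasing affine function of*

$$\eta\varphi(a)+\eta\varphi(b)+d\cdot(a+b)-\tfrac12|a-b|^2.$$

The proof has three parts:

1. Read the binary digits of a grid point, using only maxima and averages.
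2. Evaluate the score on those digits, and remove the errors that arise between grid points.
3. Turn the resulting computation into a list of sites.

### 3.1 Reading Digits

**Definition 5** *A* **program** *is an acyclic circuit with one output. Its leaves are rational affine functions of $x\in\mathbb R^k$. Every other gate takes the maximum of a list of* **options** *$\frac12(H'+H'')+c$, where $H'$ and $H''$ are earlier gates, possibly equal, and $c$ is rational. A* **selection** *keeps one option at each non-leaf gate.*

A selection computes an affine function that is everywhere at most the output of the program. We call it *tight at $x$* if the two agree at $x$. Evaluating the program at $x$ and keeping a maximizing option at each gate produces such a selection.

Programs can take maxima, take averages and add constants. Doubling all leaves and constants doubles the output, so two separate programs can also be added.

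For a point $a$ and a finite nonempty set $S$, put

$$\ell_a(x)=a\cdot x-\tfrac12|a|^2=\tfrac12|x|^2-\tfrac12|x-a|^2,\qquad G_S(x)=\max_{a\in S}\ell_a(x).$$

The maximum is attained at the points of $S$ nearest to $x$. Expanding the squares gives

$$\ell_{(a+b)/2}=\tfrac12(\ell_a+\ell_b)+\tfrac18|a-b|^2. \tag{2}$$

The next lemma doubles the resolution at each step. Doubling constructions are known for the circle (Ben-Tal & Nemirovski, 2001) and the parabola (Yarotsky, 2017). Hundrieser, Kong, and Schmidt-Hieber (2026) approximate the parabola in this manner with convex maxout networks. We need a version that also isolates single digits.

**Lemma 1** *Let $P=\{0,\dots,2^n-1\}$. Let $Q$ be either $P$ or the set of its elements in which one specified binary digit has a specified value. For every rational $s$, the function $G_{s+2Q}$ has a program with $O(n)$ gates, constructible in polynomial time.*

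**Proof.** Consider a finite family of intervals of length $m$ with disjoint interiors. Let $E$ be its set of endpoints and $C$ its set of centers. Let $E'$ and $C'$ be the corresponding sets after every interval is halved. We claim that

$$G_{E'}=\max(G_E,G_C),\qquad G_{C'}=\tfrac12(G_E+G_C)+m^2/32. \tag{3}$$

The first identity holds because $E'=E\cup C$.

For the second, let $c$ be a center nearest to $x$, and assume by symmetry that $y=x-c\ge0$. Any other center is at a distance $y'\ge\max(y,m-y)$ from $x$. For $0\le r\le m/2$, this gives $y'-r\ge|y-r|$. Hence $c+r$ is nearest to $x$ among all points at distance $r$ from some center. Taking $r=m/2$ and $r=m/4$ yields $G_E(x)=\ell_{c+m/2}(x)$ and $G_{C'}(x)=\ell_{c+m/4}(x)$. Equation 2 now proves the claim.

Each halving costs two gates. Starting from one interval, we obtain $G_S$ with $O(j+1)$ gates for any arithmetic progression $S$ with $2^j$ terms. This covers $Q=P$.

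If digit $j$ is specified, then $Q$ consists of blocks of $2^j$ consecutive integers, separated by gaps of the same size. Extend each block by $1/2$ at both ends to form an interval. The endpoints of these intervals form an arithmetic progression, and so do their centers. In both cases the number of terms is a power of two, so both sets have programs. After $j$ applications of Equation 3, the set of centers is $Q$. Applying $y\mapsto s+2y$ to all the intervals gives the lemma. □

### 3.2 Evaluating the Score

Maxima can act as OR gates and averages as AND gates, as in the P-completeness proof for MDPs by Papadimitriou and Tsitsiklis (1987). Here this fails when $x$ is about equally close to two grid points, because different gates may read the digits of different points. We therefore evaluate the score separately on $2^k$ coarser grids. Wherever one of these evaluations is unreliable, another one exceeds it.

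**Lemma 2** *Given a grid game, one can compute in polynomial time a weight $\eta>0$ with $\eta\varphi\le1/8$ and, for $i=1,2$, a program whose output on all of $\mathbb R^k$ is*

$$\max_{a\in X_i}\big(\ell_a(x)+\eta\varphi(a)\big). \tag{4}$$

*Every selection that is tight at some point computes one of the functions $\ell_a+\eta\varphi(a)$.*

**Proof.** Write $X=X_i$. Partition it into $2^k$ classes of the form $\Lambda=s+2\{0,\dots,K/2-1\}^k$. Say that $a\in\Lambda$ is *clear at $x$* if $\ell_a(x)\ge\ell_{a'}(x)+1/2$ for all other $a'\in\Lambda$. Then

$$\ell_a(x)\ge G_X(x)-\tfrac14\quad\Longrightarrow\quad a\text{ is clear at }x. \tag{5}$$

Indeed, the midpoint of $a$ and $a'$ lies in $X$, and $|a-a'|\ge2$. So Equation 2 gives

$$\tfrac12\big(\ell_a(x)+\ell_{a'}(x)\big)+\tfrac12\le G_X(x)\le\ell_a(x)+\tfrac14,$$

which rearranges to the required inequality.

*One class.* Express $\varphi(a)$ on $\Lambda$ by a circuit in the binary digits of $(a-s)/2$, with two-input AND and OR gates and with negations only at the inputs. Choose $J$ so that these circuits, over all classes of both grids, have depth at most $J$ and exactly $J$ output bits, padding if necessary.

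For a Boolean gate of depth $j$ computing $\chi$, we build a program gate $H$ with $H\le G_\Lambda$ everywhere, such that whenever $a$ is clear at $x$,

$$\chi(a)=1\Rightarrow H(x)=\ell_a(x),\qquad \chi(a)=0\Rightarrow H(x)\le\ell_a(x)-2^{-j-1}.$$

For a literal, use $G_S$, where $S\subseteq\Lambda$ is the set on which the literal is true. Both $S$ and $\Lambda$ are products of sets from Lemma 1, so $G_S$ and $G_\Lambda$ are sums of $k$ programs from that lemma. For OR, take the maximum of the two inputs. For AND, take their average. The stated properties follow by induction.

Let $\gamma=2^{-J-3}$ and $\eta=\gamma2^{-J}$, so that $0\le\eta\varphi\le\gamma\le1/8$. For each output bit $\chi$, form $\max(H+\gamma,G_\Lambda)$. This lies between $G_\Lambda$ and $G_\Lambda+\gamma$, and it equals $\ell_a+\gamma\chi(a)$ where $a$ is clear. Starting from $G_\Lambda$, average in these $J$ gates one at a time, least significant bit first. The result $H_\Lambda$ satisfies

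$$G_\Lambda\le H_\Lambda\le G_\Lambda+\gamma\ \text{ everywhere},\qquad H_\Lambda=\ell_a+\eta\varphi(a)\ \text{ where }a\text{ is clear}. \tag{6}$$

*All classes.* Let the output gate be $G=\max_\Lambda H_\Lambda$, and fix $x$. A point $a$ attaining the maximum in (4) has $\ell_a(x)\ge G_X(x)-\gamma$, so it is clear by (5). By (6), $G(x)$ is at least (4). In particular, $G(x)\ge G_X(x)$.

Conversely, take any class with $H_\Lambda(x)=G(x)$, and let $a\in\Lambda$ attain $G_\Lambda(x)$. By (6), $\ell_a(x)\ge G_X(x)-1/8$. By continuity and (5), $a$ is clear throughout a neighborhood of $x$. On that neighborhood, $H_\Lambda=\ell_a+\eta\varphi(a)$. Thus $G(x)$ equals (4).

Finally, a selection that is tight at $x$ chooses such a class at the output. Its affine function is at most $\ell_a+\eta\varphi(a)$ near $x$ and equals it at $x$. The two affine functions are therefore identical. □

### 3.3 Creating the Rover Problem

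A rover will record its current gate in the amount of time it has left. The difficulty is that every site is available whatever that amount is. We choose the values so that a site is worth collecting at only one time. With less time, collection almost certainly fails. With more time, it uses up time that is worth more elsewhere.

**Proof of Theorem 1.** Take the two programs of Lemma 2 and substitute $x+d$ for $x$. Delete unused gates. Insert copying gates so that every path from output to leaf, in both programs, has the same length $h$.

*Sites.* Number the gates of each program $1,2,\dots$, leaves included, with inputs before the gates that use them. Put $t_g=4g+4$. Each rover's budget is $t_g$ for its output gate $g$. Let $T$ be the larger budget, and set

$$\delta=\frac1{4T^2},\qquad\theta=\delta^h,\qquad w^0=\Big(\frac\delta2,\frac\delta4\Big).$$

Choose a rational $\lambda>0$ with $\lambda\|u\|_\infty\le\delta/8$ for every leaf $u\cdot x+\omega$ of either program. Put $\kappa=\theta\lambda^2$. Let $\sigma=1$ for rover 1 and $\sigma=-1$ for rover 2. The position $u$ of an arbitrary policy $\pi$ is defined by

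$$p(\pi)=\theta(w^0+\sigma\lambda u). \tag{7}$$

When $k=1$, keep only the first coordinate of each vector, and read $w_2$ below as $0$.

A rover has one private site for each option and one for each leaf, listed in decreasing order of gate number. The shared sites come last. The first has duration 1, the second (if $k=2$) has duration 2, and each has value 2.

A private site $s$ of gate $g$ has duration $t_g-\tau$ for a random variable $\tau$. We define $\tau$ together with a number $m_s$:

- For an option $\frac12(H'+H'')+c$ with input gates $g'$ and $g''$, let $\tau$ be $t_{g'}$ or $t_{g''}$ with probability $\delta/2$ each, and $0$ otherwise. If $g$ is at distance $j$ from the output, put $m_s=\delta^{h-j}\kappa c$.
- For a leaf $u\cdot x+\omega$, put $w=w^0+\sigma\lambda u$, so that $0\le w_2\le w_1\le\delta$. Let $\tau$ be $3$ with probability $w_2$, be $1$ with probability $w_1-w_2$, and be $0$ otherwise. Put $m_s=\kappa\omega-w\cdot z^0$, where $z^0=(2,2)-\theta w^0$.

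Every private duration is at least 4. Define

$$\Psi(t)=\max(t-3,0)^2,\qquad R_s=\Psi(t_g)-\mathbb E\,\Psi(\tau),\qquad W=4+\sum_s|m_s|,$$

where the sum runs over the private sites of both rovers. Site $s$ has value $5WR_s+m_s$. Since $1\le R_s\le T^2$, this value is positive. All these numbers have polynomial length.

*Best responses follow the program.* Fix any policy of the other rover. In the augmented MDP, each shared site pays between 1 and 2. Call the payments $5WR_s$ *major* and all other payments *minor*. The minor payments on any run total at most $W$ in absolute value.

Collecting at a site $s$ of gate $g$ with time $t$ succeeds when $t'=t-t_g+\tau\ge0$. Define the loss of this action as

$$\Delta_s(t)=\Psi(t)-\mathbb E\big[\mathbf 1_{t'\ge0}\,(R_s+\Psi(t'))\big].$$

There are four cases.

- If $t=t_g$, the loss is $0$ by the definition of $R_s$.
- If $t>t_g$, the loss is $\mathbb E[(\Psi(t)-\Psi(t_g))-(\Psi(\tau+t-t_g)-\Psi(\tau))]$. This is at least $1$, because $\tau<t_g$ and $\Psi(j+1)-\Psi(j)=\max(2j-5,0)$.
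- If $4\le t<t_g$, success requires $\tau>0$, which has probability at most $\delta$. The loss is at least $1-2T^2\delta=1/2$.
- If $t\le3$, collection fails and the loss is $0$.

Also charge a loss of $\Psi(t)$ for leaving the private sites with time $t$. By telescoping, the expected major payment from a state with time $t$ is $5W$ times the difference between $\Psi(t)$ and the expected total loss.

Suppose the rover has time $t_g$ and has not yet passed the last site of $g$. It can skip to a site of $g$ and collect there. It is then in the same situation for an input of $g$, or has time $0$, $1$ or $3$. Continuing in this way incurs no loss, so it earns at least $5W\Psi(t_g)-W$ in expectation.

Collecting at a site of another gate incurs a loss of at least $1/2$. So does skipping the last site of $g$, whatever follows. Either action earns at most $5W\Psi(t_g)-\frac52W+W$, and is therefore strictly suboptimal.

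With time 1 or 3, the rover must skip the remaining private sites, since attempting one would end its day. It then collects at the first shared site or at both, respectively. With time 0 its actions have no effect.

Call a deterministic policy *regular* if it behaves as just described in all states that it reaches. We have shown that every deterministic best response is regular. A regular policy chooses one option at each gate it reaches. Conversely, every selection defines a regular policy.

*Values of regular policies.* Suppose the selection computes $u\cdot x+\omega$. The rover reaches a gate at distance $j$ from the output with probability $\delta^j$ times the total averaging weight of that gate in the selection. After collecting at a leaf's site, its conditional event vector is that leaf's $w$. Hence its overall event vector is $\theta(w^0+\sigma\lambda u)$, and its position is $u$.

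If the other rover has position $x$, then by Equation 7 the shared sites pay $z^0+\sigma\theta\lambda x$. A leaf $u'\cdot x+\omega'$ therefore yields the expected minor payment

$$m_s+w\cdot(z^0+\sigma\theta\lambda x)=\kappa(u'\cdot x+\omega')+\sigma\theta\lambda\,w^0\cdot x.$$

All regular policies have the same expected major payment, and all reach a leaf with probability $\theta$. Summing over the gates, the augmented value of a regular policy is

$$\theta\kappa\,(u\cdot x+\omega)+\text{a term that does not depend on the selection}. \tag{8}$$

So a regular policy is a best response exactly when its selection is tight at $x$. By Lemma 2, a tight selection computes $\ell_a(\,\cdot+d)+\eta\varphi(a)$ for some $a\in B_i(x)$, and this function has slope $a$. This proves (a) for deterministic policies. Taking mixtures proves it for randomized ones.

For (b), take a selection that is tight at $a-d$. Since $\eta\varphi\le1/8$, we have $B_i(a-d)=\{a\}$. The selection thus computes $\ell_a(\,\cdot+d)+\eta\varphi(a)$, and it is tight at $x$ whenever $a\in B_i(x)$. Let $\pi_a$ be its policy.

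For (c), consider regular policies whose selections compute $u_i\cdot x+\omega_i$. By (8), the quantity $GV-\theta\kappa(u_1\cdot u_2+\omega_1+\omega_2)$ is unchanged when either selection changes, so it is constant. The policy $\pi_a$ has $u=a$ and $\omega=a\cdot d-\frac12|a|^2+\eta\varphi(a)$. Substituting these for both rovers gives (c). □

We will often use the following consequence of the bound $\eta\varphi\le1/8$.

**Lemma 3** *If $x$ belongs to the other player's grid, then $B_i(x)$ consists of the highest-scoring points among those of $X_i$ nearest to $x+d$.*

**Proof.** For $a\in X_i$, each coordinate of $x+d-a$ is half an odd integer. Unequal squared distances therefore differ by at least 2, which the score cannot offset. □

## 4. Complexity Analysis

This section proves the entries of the table, beginning with the case of one constraint.

### 4.1 One Constraint

With one constraint, best responses are monotone. Binary search for a fixed point of a monotone map is standard. The contrast between finding some fixed point and finding the least one appears in Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020).

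**Theorem 2** *With one constraint, a deterministic equilibrium can be found in polynomial time, and the outcome of hill climbing can be found in polynomial time with an NP oracle. For rover problems with one shared site, finding that outcome is NP-hard, and so is finding an optimal joint policy.*

**Proof.** Let $Q$ be the product of the denominators of all transition probabilities. By acyclicity, the event probability of any deterministic policy lies in $Y=\{0,1/Q,\dots,1\}$.

Let $f_i(q)$ be the event probability of the policy that SOLVE returns for agent $i$ against $q$. Adding the optimality inequalities at $q$ and $q'$ gives

$$c_1\,(q'-q)\,\big(f_i(q')-f_i(q)\big)\ge0.$$

If $c_1=0$, both maps are constant. Otherwise they are monotone in the same direction. In either case, $f=f_1\circ f_2$ is a nondecreasing map of $Y$ to itself.

Maintain $l\le r$ in $Y$ with $f(l)\ge l$ and $f(r)\le r$, starting from $0$ and $1$. Test a middle point $y$. If $f(y)>y$, set $l=f(y)$. If $f(y)<y$, set $r=f(y)$. Monotonicity preserves the invariant, and a fixed point appears within $O(1+\log Q)$ tests. The two policies computed there form an equilibrium.

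Hill climbing iterates $f$. It moves in one direction and cannot pass a fixed point, so it ends at the first fixed point in that direction. Whether an interval of $Y$ contains a fixed point is an NP question. Binary search with the oracle therefore finds the outcome.

For the lower bounds, identify $X_1=\{0,\dots,K-1\}$ with the assignments of a Boolean formula, and let $d=0$. Put $\varphi(b)=\lfloor b\rfloor$ on $X_2$. On $X_1$, put $\varphi(a)=0$ if $a-1$ is a satisfying assignment, and $\varphi(a)=a+1$ otherwise. Start from the policy with position $0$ given by Theorem 1(b).

By Theorem 1(a) and Lemma 3, rover 2 answers $a$ with $a+\frac12$. Rover 1 then moves to $a+1$, unless $a$ is satisfying or $a=K-1$. So the process ends at the least satisfying assignment, if there is one.

Next, let $\varphi$ be the indicator of the satisfying assignments on $X_1$, and zero on $X_2$. An optimal deterministic joint policy is an equilibrium, so its positions $a$ and $b$ are grid points. By Theorem 1(b), it has the same value as $(\pi_a,\pi_b)$. By Theorem 1(c), $a$ is satisfying if any assignment is. □

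For an unsatisfiable formula on $n$ variables, the first construction makes hill climbing run for $2^n$ rounds on a rover problem whose size is polynomial in that of the formula.

### 4.2 Deterministic Policies

With a second constraint, deterministic equilibria can encode the local maxima of a function on a planar grid. The layout of ITER below follows the grid embeddings of Hubáček and Yogev (2017) and Fearnley et al. (2023).

**Theorem 3** *Finding a deterministic equilibrium is in PLS for any number of constraints. It is PLS-hard for rover problems with two shared sites.*

**Proof.** For membership, use $GV$ as the objective. It has polynomial bit length over a common denominator, and two calls to SOLVE either improve a joint policy or certify an equilibrium.

For hardness, take $C$ as in Fact 1, with $K=2^n$ and $d=0$. Call $a\in X_1$ a *road point* if $a_2\le a_1$ and at least one of the following holds:

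- $a_1$ is active;
- $a_2$ is active and $a_1\le C(a_2)$.

Set $\varphi(a)=2K+a_1+a_2$ at road points, and $\varphi(a)=2K-a_1-a_2$ elsewhere in $X_1$. For $b\in X_2$, let $\varphi(b)$ be the largest score among the points of $X_1$ nearest to $b$. Apply Theorem 1.

A deterministic equilibrium has positions $a\in B_1(b)$ and $b\in B_2(a)$. Lemma 3 gives $\varphi(a)=\varphi(b)$. Let $a'\in X_1$ be a horizontal or vertical neighbor of $a$. Some $b'\in X_2$ differs from both $a$ and $a'$ by $1/2$ in each coordinate. Using Lemma 3 again,

$$\varphi(a')\le\varphi(b')\le\varphi(b)=\varphi(a).$$

Thus no neighbor of $a$ has a higher score.

The origin is a road point. Every point off the roads therefore has a neighbor with smaller coordinate sum, and that neighbor scores higher. Hence $a$ is a road point.

Suppose $a_1$ were active. If $a_2<a_1$, then $(a_1,a_2+1)$ would be a better road point. If $a_2=a_1$, then $(a_1+1,a_2)$ would be one. So $a_1$ is inactive, which means that $a_2$ is active and $a_1\le C(a_2)$. Strict inequality would again make $(a_1+1,a_2)$ a better road point. Therefore $C(a_2)=a_1$, and $a_2$ solves ITER. □

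### 4.3 Randomized Policies

Randomization creates additional equilibria, so it could make the search easier. The half-step offset between the grids forces every equilibrium to lie near an approximately stationary point of the score.

**Theorem 4** *Finding an exact equilibrium, with randomized policies allowed, is in CLS for any number of constraints. It is CLS-hard for rover problems with two shared sites.*

**Proof.** *Hardness.* Take $F$, $L$ and $\varepsilon$ from Fact 2(ii). Let $K$ be the least power of two with $K\ge\max(8,(1+9L)/\varepsilon)$. Put $d=0$ and

$$\varphi(y)=\big\lfloor K^2\big(F(y/K)-F(0)+2L\big)\big\rfloor,\qquad y\in X_1\cup X_2.$$

Apply Theorem 1, and consider an equilibrium with positions $u$ and $v$. Write $S_1=B_1(v)$ and $S_2=B_2(u)$. Then $u$ lies in the convex hull of $S_1$, and $v$ lies in the convex hull of $S_2$.

Each coordinate of $v$ is within $1/2$ of an integer in $\{0,\dots,K-1\}$. If a point of $S_1$ differed from $v$ by at least 1 in some coordinate, moving that coordinate to such an integer would gain at least $\frac38-\frac18>0$. So $S_1$, and hence $u$, is within distance 1 of $v$ in the maximum norm. Likewise $S_2$ is within distance 1 of $u$. All of $S_1\cup S_2$ is therefore within distance 2 of $u$ in that norm.

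Fix a coordinate $j$ with unit vector $e_j$, and suppose $u_j<K-3$. Choose $y\in S_1\cup S_2$ with the smallest $j$th coordinate. Then $y+e_j$ belongs to the same grid as $y$.

Because the grids are offset, every point in the other player's response set has $j$th coordinate at least $y_j+\frac12$. The same is then true of the other player's position. So $y+e_j$ is at least as close to that position as $y$ is. Since $y$ is in the response set, $\varphi(y+e_j)\le\varphi(y)$. This gives

$$F\big((y+e_j)/K\big)-F(y/K)<K^{-2}.$$

By the mean value theorem, $\partial_jF(\xi)<1/K$ at some $\xi$ with $\|\xi-u/K\|_\infty\le3/K$.

If $u_j>3$, the same argument with the largest $j$th coordinate gives $\partial_jF(\xi')>-1/K$ at some $\xi'$ with $\|\xi'-u/K\|_\infty\le3/K$.

Define $z_j=0$ if $u_j\le3$, $z_j=1$ if $u_j\ge K-3$, and $z_j=u_j/K$ otherwise. Then $z$ is within Euclidean distance $6\sqrt2/K<9/K$ of each point $\xi$ or $\xi'$ found above. If $z_j<1$, then $u_j<K-3$, so $\partial_jF(z)\le(1+9L)/K\le\varepsilon$. If $z_j>0$, then $u_j>3$, so $\partial_jF(z)\ge-\varepsilon$. Thus $z$ satisfies (1).

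*Membership.* Describe each policy by the probabilities $\mu(s,a)$ of taking action $a$ in state $s$. These range over a bounded flow polytope, and $GV$ is affine in each agent's variables separately (Petrik & Zilberstein, 2009). An approximate KKT point is therefore an approximate equilibrium, with the error multiplied by at most the diameter of the polytope. By Fact 2(i), finding a joint policy at which neither agent can gain more than $\varepsilon$ is in CLS.

We make it exact by a standard rounding step (cf. Etessami & Yannakakis, 2010). Introduce state values, equal to zero at terminal states. Let $y(s,a)$ be the slacks in the Bellman inequalities of the two augmented MDPs. The flow equations and the conditions $\mu,y\ge0$ are jointly linear in $\mu$ and the state values. For each agent, $\sum\mu(s,a)y(s,a)$ is its initial state value minus the augmented value of its policy.

At the approximate equilibrium, with optimal state values, every product $\mu(s,a)y(s,a)$ is at most $\varepsilon$. Mark the smaller factor of each product, which is at most $\sqrt\varepsilon$. Now minimize the sum of the marked variables subject to the linear conditions.

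The optimum is a nonnegative rational whose length is polynomial in the instance, independently of $\varepsilon$. For a sufficiently small $\varepsilon$ of polynomial length, it must be zero. All products then vanish. Since feasible state values bound the value of every policy from above, both policies are best responses. □

**Corollary 1** *Finding a KKT point of*

$$\max\; r_1\cdot\mu_1+r_2\cdot\mu_2+\mu_1^{\mathsf T}M\mu_2,$$

*where $\mu_1$ and $\mu_2$ range over separate bounded polytopes given by linear constraints, is CLS-hard even if $\operatorname{rank}M\le2$. The same therefore holds for quadratic programs over polytopes whose Hessian has at most two eigenvalues of each sign.*

**Proof.** In the flow formulation, each constraint contributes a matrix of rank at most one to $M$. The KKT conditions say that each $\mu_i$ solves its linear program with the other fixed, so KKT points are equilibria. The nonzero eigenvalues of the Hessian are the nonzero singular values of $M$ and their negatives. □

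The feasible sets here are more general than the boxes of Fearnley et al. (2025). In exchange, the rank is constant.

### 4.4 The Outcome of Hill Climbing

We now use the drift. It advances the high-order digits of the first coordinate like a clock. The low-order digits and the second coordinate then serve as two registers.

**Theorem 5** *The outcome of hill climbing from a given deterministic policy can be computed in polynomial space for any number of constraints. Computing it is PSPACE-hard for rover problems with two shared sites.*

**Proof.** Direct simulation gives the upper bound.

For hardness, take $C$ and $N$ from Fact 3. Put $D=4N$, $d=(D,0)$ and $K=32N^2D$. Write a grid point as $(tD+\alpha,\beta)$, where $t$ is an integer and $0\le\alpha<D$. Its *phase* is $\lfloor t/(8N)\rfloor$. Let $z(m)=4m+\frac94$. We say that a register, $\alpha$ or $\beta$, *holds* $m$ if it is within $1/4$ of $z(m)$.

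Assign two numbers to each grid point:

- If the phase is even and less than $2N$, let $m=\lfloor\alpha/4\rfloor$ and $m'=C(m)$.
- Otherwise, let $m=m'=\lfloor\beta/4\rfloor$.

The score is the nonnegative integer

$$\varphi=16K-4|\alpha-z(m)|-4|\beta-z(m')|.$$

Apply Theorem 1 and start from $\pi_{(2,2)}$, where both registers hold 0.

Suppose $t<16N^2$ and both registers lie in $[2,4N-\frac32]$. By Lemma 3, the next best response has the highest-scoring position among

$$\big((t+1)D+\alpha\pm\tfrac12,\ \beta\pm\tfrac12\big).$$

These four points have the same phase. If the register read in that phase holds a number, then they also have the same $m$ and $m'$. The unique best choice moves $\alpha$ by $1/2$ in the direction of $z(m)$, and $\beta$ by $1/2$ in the direction of $z(m')$.

A register that holds its target number continues to hold it. The other register comes to hold its target within $8N-1$ steps, and every phase provides that many. Both registers remain in the stated range.

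By induction, for $j<N$, phase $2j$ keeps $C^j(0)$ in $\alpha$ and writes $C^{j+1}(0)$ into $\beta$. Phase $2j+1$ then copies that number into $\alpha$. Hill climbing cannot stop during these phases, because $t$ keeps increasing. When $t$ reaches $16N^2$, the register $\beta$ holds $C^N(0)$.

From then on, the first coordinate stays at least $16N^2D$, even after it reaches the edge of the grid. Only the second rule applies. Both $\beta+\frac12$ and $\beta-\frac12$ remain available for every choice of the first coordinate, so $\beta$ keeps holding the same number. The final position therefore reveals $C^N(0)$. □

### 4.5 Approximation

The lower bounds concern exact solutions and use exponentially small differences in value. For Theorems 3 and 4, some such dependence is necessary. Suppose $GV$ ranges over an interval of length $R$. Repeatedly taking a best response that gains more than $\varepsilon$ ends within $R/\varepsilon$ steps, at a joint policy that neither agent can improve by more than $\varepsilon$.

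Our instances also have specially chosen values and duration distributions, although each duration takes at most three values. The theorems make no claim about the randomly generated instances on which Becker et al. (2004) observed good anytime performance.

## 5. Conclusion

For two agents with acyclic MDPs, we have located the point at which exact local optimization becomes hard. One constraint permits binary search. Two constraints already give the full complexity of the problem, for deterministic equilibria, for randomized equilibria, and for the outcome of hill climbing. Unless every problem in PLS can be solved in polynomial time, no improvement of the coverage set algorithm can guarantee even one exact deterministic local optimum in polynomial time on rover problems with two shared sites.

Two questions remain open. One is whether the hardness survives when durations come from a fixed family, such as discretized normal distributions. The other concerns many agents whose interactions form a tree with one constraint per edge, where best responses are still monotone but a single binary search no longer applies.
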